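# Best Response Oscillations in Cournot Games with General Demand and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous best responses in Cournot games with any number of heterogeneous firms. Liu, Lu, Shan and Wang proved that, with a linear price and constant marginal costs, play converges to an equilibrium or to a two-period oscillation. We determine exactly which price functions have this property for all convex costs and capacities. Among continuous prices that decrease to zero and are locally Lipschitz where positive, they form an explicit class containing every log-concave price and every price that satisfies Novshek's condition. Every other such price admits an oscillation of period three. For prices in the class and convex costs, outputs differ by more than $\varepsilon$ from their values two rounds earlier in only $O(n\kappa/\varepsilon)$ rounds, where $n$ is the number of firms and $\kappa$ is the largest capacity. This order is optimal. For linear prices, we also find the exact amount of cost concavity up to which convergence is guaranteed.

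## 1 Introduction

In Cournot's model of competition [5], firms choose quantities of one good, and the total quantity sets the price. The oldest theory of how they adjust has every firm respond optimally to its rivals' last outputs. Palander [15] and Theocharis [17] found that this process can fail to reach equilibrium with three or more firms. Cánovas, Puu and Ruíz [4] took the nonnegativity of outputs into account and found oscillations of period two. Liu, Lu, Shan and Wang [12] then showed that nothing else can happen with a linear price and constant marginal costs: every trajectory converges to an equilibrium or to a two-period oscillation.

Their proof replaces a group of firms by identical firms with the average cost, a step that depends on linearity. Some restriction on the market is needed, since isoelastic demand can produce chaos [16]. This leads to the following question.

> *In which markets must best responses settle into a period of at most two, and how quickly do they do so?*

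Under the standing assumptions of Section 2, our results are as follows.

- **An exact criterion (Theorem 1).** Every trajectory converges to an equilibrium or a two-period oscillation, for all numbers of firms, capacities and convex costs, if and only if the price satisfies condition (S) of Definition 2. For a twice continuously differentiable price with $P'<0$, this condition says that at each output $Q$ with positive price,
$$P'+QP''\le 0\qquad\text{or}\qquad PP''\le (P')^2 .$$
The theorem allows kinks and continua of equilibria. If (S) fails, some game with constant marginal costs and capacities has an oscillation of period three.
- **The form of the oscillations (Theorem 2).** With (S), a differentiable price and convex costs, all firms oscillate in phase, and the oscillations are nested around the unique equilibrium.
- **The optimal rate (Theorem 3).** With (S) and convex costs, at most $38n\kappa/\varepsilon$ rounds $t$ have $\|q^{t+2}-q^t\|_\infty>\varepsilon$. The bound is tight up to its constant. The rate was left as future work in [12], even for the linear model.
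- **The threshold for costs (Theorems 1 and 4).** For the price $A-Q$, convergence holds whenever each $C_i(q)+q^2/2$ is convex. If $1/2$ is replaced by any larger number, three firms can fail to converge to any periodic orbit.

### 1.1 Related work

The static ingredients of our criterion are classical. Novshek [14] obtained decreasing best responses from the first inequality above, and Amir [1] obtained them from log-concavity of the price. Ewerhart [7] interpolated between these hypotheses. Amir [2] gave necessary and sufficient conditions for a firm's best response to decrease, by testing only the outputs it actually chooses. Lemmas 1 and 5 are a version of that idea which is uniform over costs and needs no derivatives. Our cost condition is a weak form of Hahn's [9], and Lemma 2 is the monotonicity of total output used by Amir and Lambson [3].

Period two is also familiar from symmetric networks updated in parallel. The energy argument of Lemma 3 is due to Goles and Olivos [8] and, for continuous states, Marcus and Westervelt [13]. Related potentials for games appear in [6]. Koiran [11] derived convergence of such networks under further hypotheses. Energy alone does not make a trajectory converge, as Theorem 4 shows. We combine it with order preservation, as in monotone dynamics [10] and in [12], and with a comparison lemma for unordered profiles (Lemma 4). That lemma also gives the rate.

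Recently, Ghosh [18] proved convergence to equilibrium for *continuous-time* best responses in aggregative games, under conditions that include slopes of at least $-1$. Those results do not cover simultaneous discrete updates.

## 2 Preliminaries

The price $P:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing, with $P(0)>0$ and $P(Q)\to0$ as $Q\to\infty$. Put $\bar Q=\sup\{Q:P(Q)>0\}\le\infty$. We assume that $P$ is strictly decreasing and locally Lipschitz on $(0,\bar Q)$.

Firm $i\in[n]$ has a finite capacity $K_i$ and a nondecreasing, lower semicontinuous cost $C_i:[0,K_i]\to\mathbb R$. When its rivals produce $z$ in total, its utility is
$$u_i(q,z)=qP(z+q)-C_i(q).$$
Its best response $R_i(z)$ is the smallest maximizer. Starting from any feasible profile $q^0$, the firms update by $q^{t+1}=Tq^t$, where
$$q_i^{t+1}=R_i(z_i^t),\qquad z_i^t=\sum_{j\ne i}q_j^t .$$
The update rule of [12] is the case $P(Q)=(A-Q)^+$, $C_i(q)=c_iq$, with capacities that do not bind.

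**Definition 1 (Oscillation).** An oscillation of period $k$ is an orbit of $T$ with least period $k$. A fixed point of $T$ is a Nash equilibrium. A trajectory converges to an equilibrium or a two-period oscillation if $q^{2t}\to p$ and $q^{2t+1}\to Tp$ for some $p$ with $T^2p=p$.

**Definition 2 (Condition (S)).** The price satisfies (S) if the revenue $QP(Q)$ has a maximizer $Q^*$ such that $u\mapsto P(e^u)$ is concave on $(-\infty,\log Q^*]$ and $\log P$ is concave on $[Q^*,\bar Q)$.

For $P\in C^2(0,\bar Q)$ with $P'<0$, condition (S) clearly implies the pointwise alternative in the introduction. For the converse, let $\eta=-QP'/P$. The two inequalities read $Q\eta'\ge\eta^2$ and $Q\eta'\ge\eta$. If one of them holds at each point, then $\eta$ is strictly increasing, the first holds where $\eta\le1$, and the second holds where $\eta\ge1$. Revenue increases somewhere, so $\eta$ starts below $1$. If it stayed below $1$, then $P(e^u)$ would be concave, $\bar Q$ would be finite, and revenue would increase all the way to $\bar Q$, where it vanishes. Hence $\eta$ crosses $1$, and the crossing point is $Q^*$.

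**Definition 3 (Condition (H)).** Let $\gamma\ge0$ be the largest number such that $P(x)-P(y)\ge\gamma(y-x)$ for all $0\le x<y<\bar Q$. A cost $C$ satisfies (H) if $C(q)+\gamma q^2/2$ is convex.

Every convex cost satisfies (H). For $P(Q)=(A-Q)^+$ we have $\gamma=1$.

## 3 Periodic Oscillation

We begin by bounding the slopes of the best responses. In the first two lemmas we drop the index of the firm.

**Lemma 1.** *If $P$ satisfies (S), then for every cost, $R$ is nonincreasing and right-continuous.*

*Proof.* By (S), $P$ has one-sided derivatives on $(0,\bar Q)$, and $P'_-\ge P'_+$. At $Q^*$ this inequality holds because $Q^*$ maximizes revenue. Put $\phi_x^\pm(Q)=P(Q)+xP'_\pm(Q)$. We claim that
$$0<x\le a<b<\bar Q\ \text{ and }\ \phi_x^-(b)\ge0\quad\Longrightarrow\quad\phi_x^+(a)\ge\phi_x^-(b).\tag{1}$$
If $a\ge Q^*$, write $\phi_x^\pm=P\cdot(1+x(\log P)'_\pm)$. Both factors are nonnegative at $b$ and at least as large at $a$.

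If $b\le Q^*$, let $\sigma=-aP'_+(a)\ge0$. Concavity of $P(e^u)$ gives $-bP'_-(b)\ge\sigma$ and
$$P(a)-P(b)\ge\sigma\log\frac ba\ge\sigma\Big(1-\frac ab\Big)\ge x\sigma\Big(\frac1a-\frac1b\Big)\ge x\big(P'_-(b)-P'_+(a)\big).$$
If $a<Q^*<b$, we chain the two cases using $\phi_x^-(Q^*)\ge\phi_x^+(Q^*)$. This proves (1).

Now let $z<z'$ and $q'=R(z')>0$. Then $Q'=z'+q'<\bar Q$, since otherwise output zero would do as well. As $C$ is nondecreasing, no smaller output earns more revenue against $z'$. Hence $\phi_{q'}^-(Q')\ge0$, and so $\phi_x^-(Q')\ge0$ for $0<x<q'$. Applying (1) twice gives first $\phi_x^-(z'+x)\ge\phi_x^+(z'+x)\ge0$, and then $\phi_x^+(z+x)\ge\phi_x^+(z'+x)$.

Thus the continuous function $x\mapsto u(x,z)-u(x,z')$ has a nonnegative right derivative on $(0,q')$, so it is nondecreasing on $[0,q']$. For every $q<q'$,
$$u(q',z)-u(q,z)\ge u(q',z')-u(q,z')>0 .$$
Therefore $R(z)\ge R(z')$.

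Finally, if $z_k\downarrow z$, then $R(z_k)$ increases to some $a\le R(z)$. By upper semicontinuity of $u$, the output $a$ is a maximizer against $z$. Hence $a=R(z)$. ∎

**Lemma 2.** *If $C$ satisfies (H), then $z+R(z)$ is nondecreasing.*

*Proof.* Suppose that $z<z'$, $q=R(z)$, $q'=R(z')$, and that $Q=z+q$ exceeds $Q'=z'+q'$ by $\delta>0$. Then $q-q'=\delta+z'-z$, so $q-\delta$ and $q'+\delta$ lie in $[q',q]$. Also $q>0$, so $Q<\bar Q$. Adding $u(q,z)>u(q-\delta,z)$ and $u(q',z')\ge u(q'+\delta,z')$ gives
$$(z'-z)\big(P(Q)-P(Q')\big)>C(q)+C(q')-C(q-\delta)-C(q'+\delta).$$
The left side is at most $-\gamma\delta(z'-z)$. By (H), the right side is at least $-\gamma\delta(z'-z)$, a contradiction. ∎

Under (S) and (H), we therefore have
$$0\le R_i(z)-R_i(z')\le z'-z\qquad\text{for all } i \text{ and } z<z'.\tag{2}$$
The next lemma adapts the energy method of [8, 13].

**Lemma 3.** *If every $R_i$ is nonincreasing and right-continuous, then no oscillation has period greater than two. If (2) holds, then $q^{t+2}-q^t\to0$ along every trajectory.*

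*Proof.* Let $F_i(z)=\int_0^zR_i$, and consider the bounded sequence
$$E^t=\sum_i\Big(F_i(z_i^t)+F_i(z_i^{t+1})-q_i^{t+1}z_i^t\Big).$$
Since $\sum_iq_i^{t+2}z_i^{t+1}=\sum_iq_i^{t+1}z_i^{t+2}$, we have
$$E^t-E^{t+1}=\sum_iG_i^t,\qquad G_i^t=\int_{z_i^t}^{z_i^{t+2}}\big(R_i(z_i^t)-R_i(z)\big)\,dz\ge0 .$$

On a periodic orbit, every $G_i^t$ vanishes. If $z_i^{t+2}<z_i^t$, this and right-continuity give $q_i^{t+3}=q_i^{t+1}$. Otherwise, monotonicity gives $q_i^{t+3}\le q_i^{t+1}$. So $q^{t+3}\le q^{t+1}$ for all $t$, and periodicity forces equality.

Under (2), the integrand is monotone and $1$-Lipschitz, and its absolute value goes from $0$ to $|q_i^{t+3}-q_i^{t+1}|$. Hence $G_i^t\ge\frac12(q_i^{t+3}-q_i^{t+1})^2$. Since $\sum_tG_i^t<\infty$, the second claim follows. ∎

Lemma 3 still allows a trajectory to drift forever along a continuum of oscillations. To exclude this, we compare two profiles. Call $d\in\mathbb R^n$ *mixed* if it has both a positive and a negative coordinate, and write
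$$V(d)=\max_id_i-\min_id_i,\qquad\mu(d)=\min\Big\{\sum_id_i^+,\ \sum_id_i^-\Big\}.$$
A mixed vector satisfies $\|d\|_\infty\le V(d)\le\|d\|_1$.

**Lemma 4.** *Assume (2). For profiles $x,y$, let $d=x-y$ and $d'=Tx-Ty$, with coordinate sums $D$ and $D'$.*

1. *If $d\ge0$, then $d'\le0$. Hence, if $d'$ is mixed, so is $d$.*
2. *If $d_i'>0>d_j'$, then $d_i'-d_j'\le d_i-d_j$. Hence, if $d'$ is mixed, then $V(d')\le V(d)$.*
3. *We have $\mu(d')\le\mu(d)$. If $|D'|>\mu(d)$, then $DD'<0$.*

*Proof.* The rivals of firm $i$ produce $D-d_i$ more at $x$ than at $y$. By (2),
$$d_i'=s_i(d_i-D)\quad\text{for some }s_i\in[0,1].\tag{3}$$
Part 1 follows at once. In part 2, we have $d_i'\le d_i-D$ and $d_j'\ge d_j-D$, and we subtract.

For part 3, we may assume $D\ge0$ after exchanging $x$ and $y$. Then
$$\sum_i(d_i')^+\le\sum_i(d_i-D)^+\le\sum_id_i^+-D=\mu(d).$$
So $\mu(d')\le\mu(d)$ and $D'\le\mu(d)$. If $D=0$, symmetry also gives $-D'\le\mu(d)$. Hence $|D'|>\mu(d)$ forces $D>0>D'$. ∎

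We now prepare the converse. For $0<c<P(0)$, let $R_c$ be the best response of a firm with constant marginal cost $c$ and capacity $b_c=P^{-1}(c)$. Larger outputs lose money, so $R_c(z)$ maximizes $q(P(z+q)-c)$ over all $q\ge0$.

**Lemma 5.** *If $R_c$ is nonincreasing for every $c\in(0,P(0))$, then $P$ satisfies (S).*

*Proof.* We use the standard fact that a continuous function is monotone if one of its Dini derivatives has a constant sign. It has the following consequence.

$(*)$ Let $f$ be continuous and $g$ nonincreasing on an interval. Suppose that $f(y)\le f(x)+g(x)(y-x)+o(|y-x|)$ as $y\to x$, for every $x$. Then $g(y)\le\frac{f(y)-f(x)}{y-x}\le g(x)$ for $x<y$. Thus $f$ is concave, with supergradient $g$.

**Step 1: concavity above the monopoly output.** Let $Q_c=R_c(0)\in(0,b_c)$. By Lemma 2 and the hypothesis, $z+R_c(z)$ is continuous and nondecreasing. It goes from $Q_c$ to $b_c$ on $[0,b_c]$.

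For $Q\in[Q_c,b_c)$, let $z(Q)$ be the least solution of $z+R_c(z)=Q$, and put $q(Q)=R_c(z(Q))$. The function $q$ is positive and nonincreasing, with $q(Q_c)=Q_c$. Optimality gives, for $Q'$ near $Q$,
$$\log(P(Q')-c)\le\log(P(Q)-c)-\log\Big(1+\frac{Q'-Q}{q(Q)}\Big).$$
By $(*)$ with $g=-1/q$,
$$\log(P-c)\text{ is concave on }[Q_c,b_c),\text{ with supergradient }-1/Q_c\text{ at }Q_c.\tag{4}$$
Since $\log Q$ is strictly concave, (4) shows that $Q_c$ is the only maximizer of $Q(P(Q)-c)$. Hence $c\mapsto Q_c$ is continuous. It is nonincreasing by revealed preference, and it tends to $0$ as $c\uparrow P(0)$.

**Step 2: the markup $w(c)=P(Q_c)-c>0$ is nonincreasing.** Take $c'<c$ close to $c$, so that $Q:=Q_c\le Q':=Q_{c'}<b_c$. If $Q'=Q$, then $w(c')>w(c)$. Otherwise, (4) gives $P'_-(Q')\le-(P(Q')-c)/Q$, and optimality of $Q'$ gives $w(c')\ge-Q'P'_-(Q')$. Combining these with $Q'(P(Q')-c')\ge Q(P(Q)-c')$, we get
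$$Qw(c')\ge Q'(P(Q')-c)\ge Qw(c)-(c-c')(Q'-Q).$$
In both cases $w(c')\ge w(c)-o(c-c')$ as $c'\uparrow c$. So the continuous function $w$ has nonpositive left Dini derivatives, and it is nonincreasing.

**Step 3: the limit $c\downarrow0$.** By Step 2, $P(Q_c)\ge w(c)$ stays bounded away from zero. Hence $Q_c$ increases to some $Q^*<\bar Q$, which maximizes revenue. Passing to the limit in (4) shows that $\log P$ is concave on $[Q^*,\bar Q)$.

Each $e^u\in(0,Q^*)$ equals $Q_c$ for some $c=c(u)$, and $c(u)$ is decreasing. Optimality of $Q_c$ says that $P(e^v)\le c+w(c)e^{u-v}$ for all $v$, with equality at $v=u$. By Step 2, $(*)$ applies with $g(u)=-w(c(u))$. So $P(e^u)$ is concave for $u<\log Q^*$, and at the endpoint by continuity. ∎

If $\log P$ is concave throughout $(0,\bar Q)$, or $P(e^u)$ is concave throughout $u<\log\bar Q$, the proof of Lemma 1 works with only one of its two cases. By Lemma 5, such prices satisfy (S), even when they have kinks. This includes every price that is concave on $[0,\bar Q]$.

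The next lemma turns any increase of a best response, however small, into a longer oscillation.

**Lemma 6.** *If some $R_c$ is not nonincreasing, then a game with price $P$, constant marginal costs and finite capacities has an oscillation of period three. All best responses along it are unique.*

*Proof.* Choose $z_1<z_2$ with $a_1=R_c(z_1)<a_2=R_c(z_2)$. The optimal utility against $z_j$ is convex in $c$, has right derivative $-R_c(z_j)$, and is differentiable exactly where the maximizer is unique. After increasing $c$ slightly, we may therefore assume that both maximizers are unique.

We have $a_2+z_2<\bar Q$ because $a_2>0$, and $a_1+z_1>0$ because $R_c(0)>0$. So the totals
$$Q_0=a_1+z_1,\qquad Q_1=a_1+z_2,\qquad Q_2=a_2+z_1$$
lie in $(0,\bar Q)$, and $Q_0$ is strictly the smallest. Choose $\hat c$ with $P(Q_0)>\hat c>\max\{P(Q_1),P(Q_2)\}$. The game has three kinds of firms:

- one large firm with best response $R_c$;
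- $N$ base firms with zero cost and capacity $z_1/N$, omitted if $z_1=0$;
- $N$ swing firms with marginal cost $\hat c$ and capacity $(z_2-z_1)/N$.

Suppose that the current total is $Q_j$. Since $P$ is locally Lipschitz, a base or swing firm has marginal revenue $P(Q_j)+O(1/N)$ at almost every feasible output. So, for large $N$, the base firms always respond with full capacity. The swing firms respond with full capacity to $Q_0$, and with zero to $Q_1$ and $Q_2$. These responses are unique.

In the following matrix, the columns give the outputs of the large firm, the base group and the swing group:
$$\begin{bmatrix}a_1&z_1&0\\a_1&z_1&z_2-z_1\\a_2&z_1&0\end{bmatrix}.$$
The row sums are $Q_0,Q_1,Q_2$. Thus $T$ maps each row to the next, and the last row to the first. ∎

We can now state the main theorem.

**Theorem 1.** *For a price $P$ as in Section 2, the following are equivalent.*

- *(a) $P$ satisfies (S).*
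- *(b) For every number of firms, all capacities and all costs satisfying (H), every trajectory converges to a Nash equilibrium or a two-period oscillation.*
- *(c) For every number of firms, all capacities and all costs, no oscillation has period greater than two.*
- *(d) No game with constant marginal costs and finite capacities has an oscillation of period three.*

*In particular, the equivalence remains true if (b) is restricted to convex costs.*

*Proof.* Statement (c) implies (d), and so does (b), even when restricted to convex costs. Lemmas 5 and 6 show that (d) implies (a). Lemmas 1 and 3 show that (a) implies (c). It remains to derive (b) from (2).

Let $\Omega$ be the set of limit points of the bounded sequence $(q^{2t})$. By Lemma 3, its successive differences tend to zero. Hence $\Omega$ is connected, and by continuity $T^2p=p$ for all $p\in\Omega$. There are two cases.

**Case 1: for some $p\in\Omega$, the vector $q^{2t}-p$ is mixed for every $t$.** By Lemma 4(1), $q^t-T^tp$ is mixed for every $t$. By Lemma 4(2), $V(q^{2t}-p)$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. As $\|q^{2t}-p\|_\infty\le V(q^{2t}-p)$, we get $q^{2t}\to p$.

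**Case 2: every $p\in\Omega$ is comparable with some $q^{2t}$.** The map $T^2$ preserves the coordinatewise order and fixes $p$. So either $q^{2t}\ge p$ for all large $t$, or $q^{2t}\le p$ for all large $t$. Every point of $\Omega$ is therefore its least or its greatest element. Thus $\Omega$ has at most two points, and being connected, it is a single point $p$.

In both cases $q^{2t}\to p$, and $q^{2t+1}\to Tp$ by continuity. ∎

The convergence argument uses only (2). It therefore applies to any game with actions in compact intervals whose best responses to the sum of the rivals' actions have slopes in $[-1,0]$.

Next, we describe the form of the two-period oscillations.

**Theorem 2.** *Suppose that $P$ satisfies (S) and is differentiable on $(0,\bar Q)$, and that costs are convex. Then $T$ has a unique fixed point $q^*$. Every two-period oscillation can be written as $\{x,y\}$ with $x\le q^*\le y$. Any two of them are nested: after relabeling, $x\le x'\le q^*\le y'\le y$.*

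*Proof.* Suppose that the right inequality in (2) is an equality for some $z<z'$. Then $q=R_i(z)>q'=R_i(z')$, and $z+q=z'+q'=Q\in(0,\bar Q)$. The first-order conditions give
$$P(Q)+qP'(Q)\ge(C_i)'_-(q)\ge(C_i)'_+(q')\ge P(Q)+q'P'(Q).$$
This is impossible, since (S) and strict monotonicity imply $P'(Q)<0$. So we can take $s_i<1$ in (3), and the inequalities in Lemma 4(2) become strict.

If two fixed points of $T^2$ had a mixed difference, applying $T$ twice would strictly decrease its value of $V$, which is absurd. Hence the fixed points of $T^2$ are totally ordered. A fixed point of $T$ exists by Brouwer's theorem. Since $T$ reverses the order, that fixed point is unique and the oscillations are nested around it. ∎

We turn to the speed at which play becomes two-periodic. Write $\kappa=\max_iK_i$.

**Theorem 3.** *Under (S) and (H), for every trajectory and every $\varepsilon>0$,*
$$\#\{t\ge0:\|q^{t+2}-q^t\|_\infty>\varepsilon\}\le\frac{38\,n\kappa}{\varepsilon}.$$
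*For all $n\ge6$ and $0<\varepsilon\le1/6$, some game with a linear price, constant marginal costs and $\kappa=1$ has a trajectory with at least $(n-5)/(6\varepsilon)$ such rounds.*

*Proof.* Let $d^t=q^{t+2}-q^t$, with coordinate sum $D^t$. Write $V^t=V(d^t)$ and $\mu^t=\mu(d^t)$. Lemma 4 applies with $d=d^t$ and $d'=d^{t+1}$. Telescoping over each parity gives, for every finite interval $I$ of rounds,
$$\Big|\sum_{t\in I}d_i^t\Big|\le2\kappa,\qquad\Big|\sum_{t\in I}(-1)^tD^t\Big|\le2n\kappa.\tag{5}$$

The rounds in which $d^t$ is mixed form an initial segment. After it, the even and odd subsequences of the trajectory are monotone, so the norms $\|d^t\|_1$ sum to at most $2n\kappa$. At most $2n\kappa/\varepsilon$ of these later rounds are counted.

On the initial segment, $V^t$ and $\mu^t$ are nonincreasing. Fix $v>0$. We count the rounds of this segment with $v<V^t\le2v$.

**Case 1: $\mu^t\le v/3$.** These rounds form an interval. On it,
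$$|D^t|=\|d^t\|_1-2\mu^t\ge V^t-2\mu^t>v/3 .$$
By Lemma 4(3), the signs of $D^t$ alternate. By (5), there are at most $6n\kappa/v$ such rounds.

**Case 2: $\mu^t>v/3$.** Put $\tau=v/(3n)$. Both $M^t=\max_id_i^t$ and $m^t=-\min_id_i^t$ exceed $\tau$. Split $(v,2v]$ into $3n$ intervals of length $\tau$. The rounds whose $V^t$ lies in a given one form an interval; let $[a,b]$ be any finite part of it.

Choose $i,j$ with $d_i^b-d_j^b=V^b$. We show by backward induction that $d_i^t-d_j^t\ge V^b$ on $[a,b]$. If this holds at a round $t>a$, then
$$d_i^t\ge V^b-m^t=M^t-(V^t-V^b)>0,$$
and likewise $d_j^t<0$. Lemma 4(2) then gives the inequality at round $t-1$.

Summing over $[a,b]$ and using (5) yields $(b-a+1)v\le4\kappa$. So this case contains at most $12n\kappa/v$ rounds.

Every counted round of the initial segment has $V^t>\varepsilon$. Summing $18n\kappa/v$ over $v=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $36n\kappa/\varepsilon$, which proves the upper bound.

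**The lower bound.** Let $N=\lfloor n/2\rfloor$, $\delta=3\varepsilon$ and $P(Q)=(2N-Q)^+$, with all capacities equal to $1$. For each $j=0,\dots,N-1$, there is a cheap firm with marginal cost $j+\frac12-\delta$ and an expensive firm with marginal cost $N-\frac12+j$. If $n$ is odd, add a firm with marginal cost $2N$, which never produces.

Let $\psi_j(u)$ be $(u-j)/2$ truncated to $[0,1]$. Then $\sum_j\psi_j(u)=u-\frac12$ for $1\le u\le N$. Let $x(u)$ be the profile in which cheap firm $j$ produces $\psi_j(u)$ and all other firms produce nothing.

Take $1\le u\le N-1$. In response to $x(u)$, every cheap firm produces $1$, and expensive firm $j$ produces $\psi_j(N+1-u)$. The total is then $2N+\frac12-u$. Each expensive firm now faces rival output at least $N+\frac12$ and responds with $0$. Cheap firm $j$ responds with $\psi_j(u+\delta)$.

Hence $T^2x(u)=x(u+\delta)$, and cheap firm $\lfloor u\rfloor$ has moved by $\delta/2>\varepsilon$. Starting from $x(1)$, this happens at least $(N-2)/\delta\ge(n-5)/(6\varepsilon)$ times. ∎

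The factor $1/\varepsilon$ is needed even in the model of [12], which has no capacities. Take $A=1$, one firm with zero cost and four firms with marginal cost $\frac12+\delta$. Then $T^2(x,0,0,0,0)=(x+\delta,0,0,0,0)$ for $0\le x\le\frac12-\delta$. This example also shows why Theorem 3 measures the change over two rounds: the distance to the limit has no rate that is uniform in the costs.

Finally, we show that the constant in (H) cannot be improved for a linear price.

**Theorem 4.** *For every $\varepsilon>0$, there is a game with three firms, price $(120-Q)^+$, and increasing, continuously differentiable costs, in which every $C_i(q)+(1+\varepsilon)q^2/2$ is convex and some trajectory does not converge to any periodic orbit. Each utility is strictly concave in the firm's own output on the feasible set.*

*Proof.* We prescribe the trajectory, fit response functions to it, and then recover the costs.

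**The trajectory.** Fix $0<\delta<\min\{\varepsilon/4,1/100\}$, and let $h(x)=x+\delta x^2/2$ on $[-3,3]$. For large real $k$, put
$$\theta_k=\sin\log\log k,\qquad r_k=k^{-1/4},\qquad\lambda_k=h'(\theta_k)=1+\delta\theta_k .$$
Define $\rho_k>0$ and $w_k$ by
$$w_k=h(\theta_k)+\tfrac\delta2\rho_k^2=h(\theta_{k+1})+\tfrac\delta2r_{k+1}^2 .$$
The difference $h(\theta_{k+1})-h(\theta_k)$ is $O(k^{-1})$, and its derivative in $k$ is $O(k^{-2})$. So $\rho_k$ is well defined for large $k$, with $\rho_k\sim r_k$ and $\rho_k'\sim r_k'$. Also $\lambda_k'r_k=o(|r_k'|)$ and $\lambda_{k+1}-\lambda_k\to0$. Since $h$ is quadratic,
$$h(\theta_k\pm\rho_k)=w_k\pm\lambda_k\rho_k,\qquad h(\theta_{k+1}\pm r_{k+1})=w_k\pm\lambda_{k+1}r_{k+1}.\tag{6}$$
Set
$$\begin{aligned}x^k&=(\theta_k+r_k,\ -\theta_k+r_k,\ -r_k-\rho_k),\\y^k&=(w_k+\lambda_k\rho_k,\ -w_k+\lambda_k\rho_k,\ -\lambda_k\rho_k-\lambda_{k+1}r_{k+1}).\end{aligned}$$

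**The responses.** On $[-2,2]$, define
$$f_1(z)=h(-z),\quad f_2(z)=-h(z),\quad g_1(z)=h^{-1}(-z),\quad g_2(z)=-h^{-1}(z).$$
For real $k\ge k_0$, with $k_0$ a large integer, define
$$f_3(2r_k)=-\lambda_k\rho_k-\lambda_{k+1}r_{k+1},\qquad g_3(2\lambda_k\rho_k)=-r_{k+1}-\rho_{k+1}.$$
By the estimates above, both arguments decrease strictly to zero, and the two slopes are $-\lambda_k+o(1)$ and $-1/\lambda_k+o(1)$. Extend $f_3$ and $g_3$ continuously to $[-2,2]$, with slope $-1$ elsewhere. All six functions vanish at $0$ and have slopes within $4\delta$ of $-1$.

At $x^k$, the rivals' sums for the three firms are $-\theta_k-\rho_k$, $\theta_k-\rho_k$ and $2r_k$. At $y^k$, they are $-w_k-\lambda_{k+1}r_{k+1}$, $w_k-\lambda_{k+1}r_{k+1}$ and $2\lambda_k\rho_k$. All lie in $[-2,2]$. By (6) and the definitions,
$$y_i^k=f_i\Big(\sum_{j\ne i}x_j^k\Big),\qquad x_i^{k+1}=g_i\Big(\sum_{j\ne i}y_j^k\Big).\tag{7}$$

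For $|z|\le2$, put $\hat R_i(20+z)=20+f_i(z)$ and $\hat R_i(40+z)=10+g_i(z)$. Interpolate linearly on $[22,38]$, where the value drops by between $4$ and $10$. Extend with slope $-1$ outside $[18,42]$. Then $\hat R_i$ is a decreasing bijection of $\mathbb R$ with Lipschitz constant at most $1+\varepsilon$, and $\hat R_i^{-1}(0)\le52$.

**The costs.** Let $K_i=30$, $C_i(0)=0$ and
$$C_i'(q)=120-2q-\hat R_i^{-1}(q)>0 .$$
The slopes of $-\hat R_i^{-1}$ are at least $1/(1+\varepsilon)\ge1-\varepsilon$. Hence $C_i'(q)+(1+\varepsilon)q$ is nondecreasing, which is the required convexity.

Total output never exceeds $90$, so marginal utility equals $\hat R_i^{-1}(q)-z$. This is strictly decreasing in $q$, and the best response is $\hat R_i(z)$ truncated to $[0,30]$. By (7),
$$q^{2t}=(10,10,10)+x^{k_0+t},\qquad q^{2t+1}=(20,20,20)+y^{k_0+t}$$
is a trajectory. Every point of $[9,11]$ is a limit point of $q_1^{2t}$, so the trajectory does not converge to a periodic orbit. ∎

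## 4 Conclusion

We identified the price functions for which simultaneous best responses always converge to an equilibrium or a two-period oscillation under convex costs. For the prices we consider, the only alternative is a game with period three. We also found the optimal order of the number of rounds that are far from two-periodic and, for linear prices, the exact tolerance for concave costs.

These results concern full adjustment to the best response. The conclusion of [12] asserts that the bound on the period survives when firms average the best response with their previous output, but this is not so in general. With $15$ firms, zero costs, price $28-Q$ and equal weights on the two terms, the common output follows the cycle $1\to4\to2\to1$.

Two questions remain. Our period-three games use many small firms with capacities, and it would be interesting to find the exact condition on the price for each fixed number of firms. We also do not know the optimal replacement for (H) when the price is nonlinear.
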